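\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\Pc}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\vep}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{The Price of Aggregating Cuts in Unknown Piecewise-Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of convex piecewise-smooth functions can be queried term by term or only as a whole. Known dimension-free bounds under quadratic growth scale with the sum of the piece counts in the first case and with their product in the second. We prove that the product is unavoidable for two terms. For the exact penalty of an objective with $k_f$ pieces and a constraint with $k_\G$ pieces, every randomized method that sees only the penalty function needs $\Omega(k_fk_\G\sqrt\kappa\log(1/\vep))$ queries, where $\kappa$ is the condition number. We then show that the product can be beaten from three terms on. For any number of terms with $d$ pieces in total, on any closed convex domain, $\widetilde O(d^2+d^{11/4}\sqrt\kappa)$ queries to the sum suffice. Earlier bounds for this oracle are exponential in the number of terms.
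\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:sum}
F^*=\min_{x\in X}\ F(x):=f_1(x)+\dots+f_m(x),
\end{equation}
in which $X$ is a known closed convex set and each $f_j$ is convex and piecewise smooth (PWS), with $k_j$ unknown pieces and smoothness constant $L_j$. We assume that $F$ has quadratic growth (QG) with modulus $\mu$, and we put
\[
d=k_1+\dots+k_m,\qquad L=L_1+\dots+L_m,\qquad \kappa=L/\mu .
\]
Starting from a point with optimality gap at most $\Delta_0$, we seek one with gap at most $\vep$. The leading example has two terms. It is the exact penalty
\begin{equation}\label{eq:penalty}
\phi(x)=f(x)+\gamma[\G(x)]_+
\end{equation}
of the function-constrained problem $\min\{f(x):x\in X,\ \G(x)\le0\}$.

A \emph{separated} oracle reports a value and a subgradient of every term. An \emph{aggregated} oracle reports only their sums. Since $F$ has at most $k_1\cdots k_m$ pieces, the APEX method of Lin and Zhang~\cite{partI} works with the aggregated oracle at a cost proportional to this product. Their Penalty APEX~\cite{partII} keeps one cutting-plane model for $f$ and another for $\G$, and pays for only $k_f+k_\G$ pieces. The same counting applies to $m$ terms. For $\kappa\ge1$ the two query bounds are
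\begin{equation}\label{eq:known}
\text{aggregated: }O\Bigl(k_1\cdots k_m\sqrt\kappa\,\log\frac{\Delta_0}{\vep}\Bigr),
\qquad
\text{separated: }O\Bigl(d\sqrt\kappa\,\log\frac{\Delta_0}{\vep}\Bigr).
\end{equation}
Two things are missing from this comparison.

\paragraph{\underline{A lower bound that distinguishes the oracles.}}
Both bounds in~\eqref{eq:known} come from a pigeonhole argument for a particular model. A better method might infer the individual terms from their sums, because the $k_1k_2$ pieces of $f_1+f_2$ are built from only $k_1+k_2$ functions. We know of no result that excludes this.

\paragraph{\underline{A polynomial bound for many terms.}}
With $m$ smooth constraints, the penalty $f+\gamma\sum_i[g_i]_+$ can have $2^m$ pieces. So can a regularized sum of $m$ hinge losses. The black-box PWS guarantees of~\cite{zhangsra,partI,pbm} are then exponential in $m$.

\medskip
We therefore ask:
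\begin{center}
\fbox{\begin{minipage}{0.82\textwidth}\centering\itshape
If only the sum can be queried, must an algorithm pay for the product of the piece counts?
\end{minipage}}
\end{center}
The answer depends on the number of terms; see Table~\ref{tab:main}.
\begin{enumerate}
\item \textbf{The product is necessary for two terms.}
Theorem~\ref{thm:lower} shows that randomized algorithms need $\Omega(k_fk_\G\sqrt\kappa\log(\Delta_0/\vep))$ aggregated queries for~\eqref{eq:penalty}, even when they know the optimal value and the optimal multiplier. This matches~\eqref{eq:known} up to an absolute constant. The advantage of the separated model in~\cite{partII} is thus an advantage in information, which no processing of aggregated cuts can recover.

\item \textbf{A polynomial suffices for any number of terms.}
Theorem~\ref{thm:upper} gives a randomized method that uses $\widetilde O(d^2+d^{11/4}\sqrt\kappa)$ aggregated queries on any closed convex domain. Up to logarithmic factors, it improves on the product already for three terms with equally many pieces, and the improvement is exponential in $m$. The method removes unknown pieces from the search region by shrinking the region slightly, without ever identifying them.
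\end{enumerate}

\begin{table}[ht]
\centering
\caption{Dimension-free query bounds for $m$ terms with $k$ pieces each and $\kappa\ge1$.}\label{tab:main}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Oracle & Terms & Earlier bound & This paper\\
\midrule
Separated & $m$ & $O(mk\sqrt\kappa\log(1/\vep))$, as in \cite{partII} & --\\
Aggregated & $2$ & $O(k^2\sqrt\kappa\log(1/\vep))$ \cite{partI,pbm} & $\Omega(k^2\sqrt\kappa\log(1/\vep))$\\
Aggregated & $3$ & $O(k^3\sqrt\kappa\log(1/\vep))$ \cite{partI,pbm} & $\widetilde O(k^{11/4}\sqrt\kappa)$\\
Aggregated & $m$ & $O(k^m\sqrt\kappa\log(1/\vep))$ \cite{partI,pbm} & $\widetilde O((mk)^{11/4}\sqrt\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Unknown piecewise smoothness.}
Zhang and Sra~\cite{zhangsra} proved global linear convergence of a bundle-level method for PWS functions under QG. Lin and Zhang obtained accelerated rates for prox-level methods~\cite{partI,partII}, building on Lan~\cite{lan}, and for proximal bundle methods~\cite{pbm}. Our question comes from a remark in~\cite[Section~3]{partII}, which contrasts the additive bundle size of the separated model with the multiplicative size needed to track the pieces of the penalty function.

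\paragraph{Single cuts and multiple cuts.}
The choice between one model and several is classical in stochastic programming. Birge and Louveaux~\cite{birge} bounded the iteration counts of the single-cut and multicut L-shaped methods, and Biel and Johansson~\cite{biel} treated partial aggregation. These are dimension-dependent upper bounds for specific algorithms. The finite-sum bounds of Woodworth and Srebro~\cite{woodworth} and Dong et al.~\cite{dong} assume access to individual terms. Zhang and Lan~\cite{zhanglan} give lower bounds for smooth constrained problems, with no factor for the number of pieces.

\paragraph{Ideas used in the proofs.}
The lower bound starts from a smoothed maximum along a hidden chain, as in~\cite{ny,guzman}. It distributes secrets by polynomial evaluation, as in Shamir's scheme~\cite{shamir}. The upper bound runs the center-of-gravity method~\cite{levin,newman} in a growing set of directions. The closest such method is Gladin's~\cite{gladin}, whose guarantee on a Euclidean ball covers subgradients that are close in norm to a low-dimensional subspace; see also~\cite{hazan}. Comparing a triangular determinant with a low-rank approximation is a device from DeVore, Petrova and Wojtaszczyk~\cite{devore}. In our setting the approximation error of a cut is controlled only on its own piece, and the shrinking step is what deals with this.

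\subsection{Outline}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bound. These two sections are independent, and the symbols introduced in each are local to it.

\subsection{Notation}
All spaces are finite-dimensional and Euclidean, and $\B(x,R)$ is a closed ball. We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{t,0\}$. The cut of $f$ at $x$ is $\ell_f(y;x)=f(x)+\inner{f'(x)}{y-x}$. Constants in $O$ and $\Omega$ are absolute. The symbol $\widetilde O$ hides the logarithms displayed in Theorem~\ref{thm:upper}, none of which involves the dimension.

\section{Preliminaries}\label{sec:prelim}

We use the definitions of~\cite{zhangsra,partI,partII}.

\begin{defn}[PWS]
A convex function $f:X\to\R$ with a subgradient selection $f'$ is \emph{$(k,L)$-PWS} if $X$ is a union of $k$ sets, called pieces, such that $f(y)-\ell_f(y;x)\le\frac L2\norm{y-x}^2$ whenever $x$ and $y$ share a piece.
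\end{defn}

\begin{defn}[QG]
A function $F$ with a nonempty set $X^*$ of minimizers on $X$ is \emph{$\mu$-QG} if $F(x)-F^*\ge\frac\mu2\dist^2(x,X^*)$ for all $x\in X$.
\end{defn}

\begin{assumption}\label{as:main}
In~\eqref{eq:sum}, each $f_j$ is $(k_j,L_j)$-PWS and $F$ is lower semicontinuous and $\mu$-QG. A point $x^0\in X$ with $F(x^0)-F^*\le\Delta_0$ is given, and $0<\vep\le\Delta_0/2$.
\end{assumption}

At $x\in X$, the aggregated oracle returns $F(x)$ and $F'(x)=\sum_jf_j'(x)$. For the second term of~\eqref{eq:penalty} we select $\gamma\G'(x)$ when $\G(x)>0$ and $0$ otherwise. If $\G$ is $(k_\G,L_\G)$-PWS, this term is $(k_\G+1,\gamma L_\G)$-PWS.

Besides the minimax theorem, we need three standard facts. First, the Moreau envelope $\min_{z}\{h(z)+\norm{z-\cdot}^2/r\}$ of a finite convex function $h$ is convex and has a $(2/r)$-Lipschitz gradient. Second, a halfspace whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume (Gr\"unbaum~\cite{grunbaum}). Third, if $A+E$ has rank at most $d$, then the singular values of $A$ after the $d$ largest have sum of squares at most $\norm E_{\rm F}^2$ (Eckart--Young).

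\section{A product lower bound for the exact penalty}\label{sec:lower}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose that $k_f$, $k_\G$, $L_0/\mu$ and $\Delta_0/\vep$ are all at least $1/c$. Then there are a polytope $X$ and a distribution over pairs $(f,\G)$ of convex functions on $X$ such that, for every pair,
\begin{enumerate}
\item $f$ is $(k_f,L_0)$-PWS and $\G$ is $(k_\G,L_0)$-PWS;
\item the constrained problem has a Slater point, optimal value $0$ and unique multiplier $\lambda^*=1$;
\item $\phi=f+2[\G]_+$ has minimum $0$, is $\mu$-QG, and is at most $\Delta_0$ on $X$.
\end{enumerate}
Any randomized algorithm that makes at most
\[
c\,k_fk_\G\sqrt{L_0/\mu}\,\log(\Delta_0/\vep)
\]
aggregated queries to $\phi$ returns, with probability at least $1/2$, a point at which $\phi>\vep$ and $\G>\vep$.
\end{thm}

\noindent\emph{All proofs for this section are in Subsection~\ref{sub:lowerproofs}.}

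\medskip
We add three comments on the scope of the theorem.

First, the penalty parameter is $2\lambda^*$, the value at which~\cite{partII} assumes QG. The subgradients have norm at most $\sqrt{\mu\Delta_0}$ times a polynomial in the four parameters. The logarithms in Theorem~\ref{thm:upper} are therefore logarithms of these parameters on our instances.

Second, the theorem concerns the oracle of a single penalty function. It does not apply to a method that can vary $\gamma$ or that stores $\ell_f$ and $\ell_\G$ individually.

Third, the dimension of $X$ is doubly exponential in the number of queries. The theorem determines the dimension-free complexity over general domains. It makes no claim about moderate dimensions or about $X=\R^n$.

\subsection{The hard instance}

The minimizer encodes a secret sequence of codewords, grouped into $T\approx\sqrt\kappa\log(1/\vep)$ \emph{links} of $a\approx k_f$ words each. Learning a word takes $b\approx k_\G$ digits, and different digits are held by different pieces of $\G$. The same pieces serve all words of a link, so a gradient of $\G$ alone would disclose later words. The objective spends one piece per word to cancel that part of the gradient. Both functions reuse their pieces every seven links.

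Fix $r\in(0,1/100]$ and integers $a,b,T\ge1$, and put
\[
q=1-r,\quad J=45b,\quad N=abT,\quad n_0=aT(J+1),\quad \xi=rq^{2T}/10 .
\]
Link $t\in[T]$ consists of the word indices $I_t=\{a(t-1)+1,\dots,at\}$. A prime $Q\ge J$ will be chosen last. All the other constants are independent of $Q$.

\paragraph{The domain.}
Let $\mathcal C\subset\mathbb F_Q^J$ consist of the evaluations, at $J$ fixed distinct points, of the polynomials of degree less than $b$. Any $b$ digits of a uniform word of $\mathcal C$ are independent and uniform. Two distinct words differ in at least $44b$ digits.

Let $\Sigma$ be the simplex of probability measures on $\mathcal C^{aT}$. Let $\Pc_i$ partition the sequences $\pi\in\mathcal C^{aT}$ according to $\pi_{\le i}$, and let $\Pc_{i,j}$ partition them according to $(\pi_{<i},\pi_i(j))$. With $\norm x_\Pc^2=\sum_{A\in\Pc}x(A)^2$, we use the Euclidean norm
\[
\norm x^2=\sum_{t=1}^Tq^{2t}\norm x_{\Pc_{at}}^2+\frac{q^{2T}}{n_0}\sum_{i=1}^{aT}\Bigl(\norm x_{\Pc_i}^2+\sum_{j=1}^J\norm x_{\Pc_{i,j}}^2\Bigr).
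\]
Gradients are taken in the affine hull of $\Sigma$. The domain is $X=\Sigma\times[-\xi,\xi]$, with points $(x,v)$.

Draw the secret $\sigma\in\mathcal C^{aT}$ uniformly, and let $x^*$ be the point mass at $\sigma$. Define
\[
S_i(x)=x\{\pi:\pi_{\le i}=\sigma_{\le i}\},\qquad
u_{i,j}(x)=x\{\pi:\pi_{<i}=\sigma_{<i},\ \pi_i(j)=\sigma_i(j)\}.
\]
Collect these $n_0$ numbers in $y(x)\in[0,1]^{n_0}$. The map $x\mapsto y(x)$ is linear and $\sqrt{n_0}\,q^{-T}$-Lipschitz. Put $S_0=1$, $P_t=S_{at}$ and $w_{i,j}=S_{i-1}-u_{i,j}$. On $\Sigma$,
\begin{equation}\label{eq:w}
0\le w_{i,j}\le S_{i-1}-S_i,\qquad \frac1J\sum_jw_{i,j}\ge\frac{44}{45}(S_{i-1}-S_i).
\end{equation}

\paragraph{A smooth chain.}
Write $|\cdot|$ for the standard norm on $\R^T$. For $\alpha\in\R^T$ let
\begin{align*}
\nu(\alpha)&=\min\Bigl\{\nu\ge0:\ \alpha_t\le\nu\text{ for all }t,\ \ \sum_t[\alpha_t-\nu^2q^{-t}]_+^2\le\nu^2\Bigr\},\\
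\Phi(\alpha)&=\min_{\alpha'}\bigl\{\nu(\alpha')^2+|\alpha'-\alpha|^2/r\bigr\}.
\end{align*}
Define $\nu_t$ like $\nu$ but using only the indices smaller than $t$, and define $\Phi_t$ from $\nu_t$ in the same way. Set
\[
\alpha_t=q^t(1+P_{t-1}-2P_t),\qquad g_0=\Phi(\alpha).
\]

\paragraph{Pieces that hold the digits.}
For $t\in[T]$ and $j\in[J]$ define the affine function
\[
g_{t,j}=q^{2t}\Bigl(1+3r-40P_{t-1}+\sum_{i\in I_t}\bigl(45w_{i,j}+S_i/a\bigr)\Bigr).
\]
By~\eqref{eq:w}, the following hold on $\Sigma$:
\begin{gather}
q^{2t}(1+3r-40P_{t-1})\le g_{t,j}\le q^{2t}(1+3r+6P_{t-1}-45P_t),\label{eq:gup}\\
\max_jg_{t,j}\ge q^{2t}(1+3r+4P_{t-1}-44P_t).\label{eq:glow}
\end{gather}
For $i\in I_t$, the part of $g_{t,j}$ to be cancelled while word $i$ is being learned is
\begin{equation}\label{eq:e}
e_{i,j}=q^{2t}\Bigl(45\sum_{i'\in I_t,\,i'>i}w_{i',j}+\frac1a\sum_{i'\in I_t,\,i'\ge i}S_{i'}\Bigr),
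\qquad \frac{q^{2t}S_i}{a}\le e_{i,j}\le46q^{2t}S_i .
\end{equation}
The function $g_{t,j}-e_{i,j}$ is determined by $\sigma_{<i}$ and the single digit $\sigma_i(j)$.

\paragraph{Random perturbations.}
Two convex functions cannot cancel each other's kinks, so the cancellation must be switched off near ties between pieces. We perturb the pieces to make such ties hard to find.

The set of \emph{labels} is $\mathcal I=\{0\}\cup([T]\times[J])$. Regard each $g_\iota$, $\iota\in\mathcal I$, as a function of $y$. Choose $M_0\ge2$ so that all of them are $(M_0-1)$-Lipschitz on $[0,1]^{n_0}$ for $\norm\cdot_\infty$. Call a function on $\Sigma$ \emph{small} if its values lie in $[0,\xi]$ and both it and its gradient are $\xi$-Lipschitz.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Put $\varphi(u)=\chi(u+1)-\chi(u)$. This function is supported in $[-2/3,2/3]$, its integer translates sum to one, and each translate is constant on $[-1/3,1/3]$. With independent uniform variables $Z_{\iota,s,z}\in[0,1]$, independent of $\sigma$, let $p_0=0$ and
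\[
p_\iota(y)=\sum_{s=1}^N\ \delta_s\sum_{z\in\mathbb Z^{n_0}}Z_{\iota,s,z}\prod_{h=1}^{n_0}\varphi(y_h/\rho_s-z_h)\quad(\iota\ne0),
\qquad V_\iota=g_\iota+p_\iota .
\]
The constants are chosen recursively from $\beta_0=\xi$. For $s=1,\dots,N$:
\begin{itemize}
\item put $\rho_s=\beta_{s-1}/(8M_0)$;
\item choose $\delta_s>0$ so that, for all $Z$, $N$ times the $s$th term of $p_\iota$ is small as a function of $x$ and $1$-Lipschitz in $y$ for $\norm\cdot_\infty$;
\item choose $\beta_s\in(0,\beta_{s-1}/2]$ with $|\mathcal I|^22^{n_0+1}\beta_s/\delta_s\le1/(4N)$.
\end{itemize}
Then each $p_\iota$ is small and each $V_\iota$ is $M_0$-Lipschitz in $y$. We say that $\iota$ \emph{leads by $\beta$} at a point if $V_\iota\ge V_{\iota'}+\beta$ there for all $\iota'\ne\iota$.

\paragraph{The objective and the constraint.}
Let $\chi_\iota=\prod_{\iota'\ne\iota}\chi\bigl((V_\iota-V_{\iota'})/\beta_N\bigr)$. It is positive only where $\iota$ leads by $\beta_N/3$. Hence, for $\iota\ne\iota'$,
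\begin{equation}\label{eq:rho}
\chi_\iota(x)>0,\ \chi_{\iota'}(x')>0\quad\Longrightarrow\quad\norm{x-x'}\ge\rho:=\frac{q^T\beta_N}{3M_0\sqrt{n_0}} .
\end{equation}
The functions $V_\iota$ and their gradients have Lipschitz constants bounded independently of $Q$, $\sigma$ and $Z$. So we can fix $\tau\in(0,\rho^2/(47a)]$ such that every $\tau\chi_\iota$ is small. Put $\eta=\tau/(100(a+1))$, and finally choose the prime $Q\ge4NJ/\eta$. These choices give
\begin{equation}\label{eq:eta}
\tau\le\xi,\qquad \eta\le r/100,\qquad \eta<\rho_N/3,\qquad 2M_0\eta<\beta_N .
\end{equation}
For $i\in I_t$ let $c_i=(i-a(t-1))/(a+1)$ and
\[
h_{i,j}=\tau\chi_{(t,j)}-\tau c_i-2e_{i,j}.
\]
Let $\omega(x)=\xi(\norm x^2-\norm{x^*}^2)$. All vertices of $\Sigma$ have the same norm, so $\omega$ is independent of $\sigma$ and $\omega\le0$ on $\Sigma$. The instance is
\begin{align*}
f(x,v)&=f_0(x)+v,& f_0&=\omega+\max\Bigl\{0,\ \max_{i,j}h_{i,j}\Bigr\},\\
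\G(x,v)&=\G_0(x)-v,& \G_0&=\omega+\max\Bigl\{q^{2T}(1-P_T),\ \max_\iota V_\iota\Bigr\}.
\end{align*}
In each maximum, the oracle differentiates the first active entry in a fixed order.

\subsection{Properties of the instance}

The first proposition places the instance in the required class.

\begin{prop}\label{prop:class}
For all $\sigma$ and $Z$, the functions $f$ and $\G$ are convex, $f$ is $(7a+1,10^4/r)$-PWS, and $\G$ is $(315b+2,10^4/r)$-PWS. Their subgradients have norm $O(a\sqrt{n_0}\,q^{-T})$. Properties 2 and 3 of Theorem~\ref{thm:lower} hold with $\mu=r/50$ and $\Delta_0=16$.
\end{prop}

The second says that an algorithm is unlikely to come near a tie.

\begin{prop}\label{prop:lead}
Fix $\sigma$ and a deterministic algorithm. With probability at least $3/4$ over $Z$, some label leads by $\beta_N$ at each of its first $N$ queries.
\end{prop}

The third says that, away from ties, an answer contains at most one new digit.

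\begin{prop}\label{prop:digit}
Let $i\in[aT]$ and $D\subsetneq[J]$. There is a rule that is given $Z$, $\sigma_{<i}$, the digits $(\sigma_i(j))_{j\in D}$ and a query $(x,v)$, reads at most one more digit of $\sigma_i$, and has the following property. If
\begin{equation}\label{eq:light}
u_{i,j}(x)\le\eta\quad\text{for all }j\notin D
\end{equation}
and some label leads by $\beta_N$ at $x$, then the rule outputs $\phi(x,v)$ and $\phi'(x,v)$. Under the same hypotheses, $\phi(x,v)$ and $\G(x,v)$ are both at least $\frac25q^{2T}$.
\end{prop}

\subsection{Detailed proofs}\label{sub:lowerproofs}

We start with two lemmas on the chain. Put $\Theta_t=q^{2t}(1+2r+4P_{t-1})$.

\begin{lem}\label{lem:chain}
On $\Sigma$, the function $g_0$ is convex, $12$-Lipschitz and $(18/r)$-smooth, with $g_0\le4$ and $g_0(x^*)=0$. For every $t\in[T]$,
\begin{enumerate}
\item[(a)] $g_0(x)\ge\frac r{37}\norm{x-x^*}^2$;
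\item[(b)] $g_0\ge q^{2t}(1-r+2P_{t-1}-4P_t)$;
\item[(c)] $g_0=\Phi_t(\alpha)$ wherever $g_0>\Theta_t$.
\end{enumerate}
\end{lem}

\begin{proof}
The epigraph of $\nu^2$ is described by $\lambda\ge0$, $\alpha_t\le\sqrt\lambda$ and $\sum_t[\alpha_t-\lambda q^{-t}]_+^2\le\lambda$, so it is convex. If $\nu$ is feasible for $\alpha$, then any number at least $\nu+|\alpha-\alpha'|$ is feasible for $\alpha'$. Thus $\nu$ is $1$-Lipschitz, and
\[
\frac{\nu^2}{1+r}=\min_{h\ge0}\Bigl\{[\nu-h]_+^2+\frac{h^2}r\Bigr\}\le\Phi\le\nu^2 .
\]
The minimizer $\alpha'$ in $\Phi(\alpha)$ satisfies $|\alpha'-\alpha|\le r\nu(\alpha')$, since otherwise a short step toward $\alpha$ would lower the value. The same facts hold for $\nu_t$ and $\Phi_t$.

The affine map $x\mapsto\alpha$ is $3$-Lipschitz and vanishes at $x^*$. On $\Sigma$ we have $q^t(1-P_t)\le\alpha_t\le2q^t$, so $\nu\le2$ and $|\nabla\Phi|=2|\alpha'-\alpha|/r\le4$. This proves the first sentence of the lemma.

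(a) If the block of $\Pc$ containing $\sigma$ has mass $1-h$, then $\norm{x-x^*}_\Pc^2\le2h^2$. Such a block has mass at least $P_T$. Hence $\norm{x-x^*}^2\le2|\alpha|^2+2\alpha_T^2\le4|\alpha|^2$. Next,
\[
0\le\alpha_t\le[\alpha_t-\nu^2q^{-t}]_++\min\{2q^t,\nu^2q^{-t}\}.
\]
The squares of these minima form two geometric sequences with ratio $q^2$ and largest terms at most $2\nu^2$. They sum to at most $4\nu^2/r$, so $|\alpha|\le3\nu/\sqrt r$. Therefore $\norm{x-x^*}^2\le36(1+r)g_0/r$.

(b) We have $g_0\ge\alpha_t^2/(1+r)\ge2q^t\alpha_t-(1+r)q^{2t}$.

(c) Let $\bar\nu=q^t(1+P_{t-1})$, and let $\alpha'$ be the minimizer in $\Phi_t(\alpha)$. For $t'\ge t$ we have $\alpha'_{t'}=\alpha_{t'}\le\bar\nu\le\bar\nu^2q^{-t'}$. Hence $\nu(\alpha')\le\max\{\nu_t(\alpha'),\bar\nu\}$. Together with $|\alpha'-\alpha|\le r\nu_t(\alpha')$, this gives
\[
\Phi_t\le\Phi\le\max\{\Phi_t,(1+r)\bar\nu^2\}.
\]
Finally, $(1+r)\bar\nu^2\le q^{2t}(1+r)(1+3P_{t-1})\le\Theta_t$.
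\end{proof}

Let $R_t=\{x\in\Sigma:\max_jg_{t,j}(x)+rq^{2t}\ge g_0(x)\}$. This set contains every point at which $V_{(t,j)}\ge V_0$ for some $j$.

\begin{lem}\label{lem:apart}
Let $x\in R_t$ and $x'\in R_{t'}$ with $t'\ge t+7$. Put $\theta=q^{2(t'-t)}$ and $U=P_{t-1}(x)+P_{t-1}(x')+1-\theta$. Then
\[
\xi\le q^{2t}U\le\frac{41}r\norm{x-x'}^2 .
\]
\end{lem}

\begin{proof}
We have $U\ge1-\theta\ge14r-91r^2\ge13r$, which gives the first inequality. Apply~\eqref{eq:gup} with index $t$ at $x$ and with index $t'$ at $x'$. Compare with Lemma~\ref{lem:chain}(b) for the index $t$, using $P_{t'-1}\le P_t$. This yields
\[
10P_t(x)\le P_{t-1}(x)+\tfrac54r,\qquad 10P_t(x')\ge2P_{t-1}(x')+1-\theta-5r .
\]
So the function $10P_t-\frac32P_{t-1}$ is larger at $x'$ than at $x$ by at least $U/2$. It is $11.5q^{-t}$-Lipschitz, and hence $q^tU\le23\norm{x-x'}$. Now use $U\le U^2/(13r)$.
\end{proof}

\begin{proof}[\underline{Proof of Proposition~\ref{prop:class}}]
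The function $\omega$ is $2\xi$-strongly convex, and $p_\iota$ and $\tau\chi_\iota$ are small. Thus each entry of the two maxima, with $\omega$ added, is convex and $(19/r)$-smooth. This proves convexity. The subgradient bound follows from Lemma~\ref{lem:chain}, from $\norm x^2\le\norm{x^*}^2\le1/r$, and from the fact that $g_{t,j}$ and $e_{i,j}$ involve $O(a)$ coordinates of $y$ with bounded coefficients.

We form the pieces by coloring the entries and giving each point the color of its selected entry. Suppose entries $H$ and $H'$ of the same color are selected at $x$ and $x'$. The error at $x'$ of the cut taken at $x$ is at most
\[
\frac{19}{2r}\norm{x-x'}^2+H'(x')-H(x').
\]
It therefore suffices to bound $|H-H'|$ at both points by $4000\norm{x-x'}^2/r$.

\emph{Pieces of $\G$.} Give $V_{(t,j)}$ the color $(t\bmod7,j)$, and give each of the other two entries its own color. Two distinct entries of the same color belong to links $t$ and $t'\ge t+7$, so Lemma~\ref{lem:apart} applies. By~\eqref{eq:gup}, at either point they differ by at most
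\[
\xi+q^{2t}\bigl((1+3r)(1-\theta)+46P_{t-1}\bigr)\le47q^{2t}U .
\]

\emph{Pieces of $f$.} Give $h_{i,j}$, $i\in I_t$, the color $(t\bmod7,c_i)$, and give the entry $0$ its own color. Where $h_{i,j}$ is selected it is nonnegative, so $\chi_{(t,j)}>0$ and $2e_{i,j}\le\tau$ there. In particular, such a point lies in $R_t$.

If two entries of the same color belong to links $t<t'$, then by~\eqref{eq:e} they differ at either point by at most $\tau+92q^{2t}P_{t-1}\le93q^{2t}U$. This is enough by Lemma~\ref{lem:apart}. Otherwise they are $h_{i,j}$ and $h_{i,j'}$ with $j\ne j'$. By~\eqref{eq:e}, the functions $e_{i,j}$ and $e_{i,j'}$ are within a factor $46a$ of each other. So at either point the entries differ by at most $47a\tau\le\rho^2$, which is at most $\norm{x-x'}^2$ by~\eqref{eq:rho}.

\emph{Growth.} Let $W=\G_0-\omega\ge\max\{g_0,q^{2T}(1-P_T)\}$. We have
\[
\omega\ge2\xi\inner{x^*}{x-x^*}\ge-2\xi\norm{x^*}^2(1-P_T)\ge-W/5,
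\]
and therefore
\begin{equation}\label{eq:G0}
\G_0\ge\tfrac45W\ge0,\qquad f_0\ge-\tfrac14\G_0 .
\end{equation}
It follows from Lemma~\ref{lem:chain}(a) that
\begin{equation}\label{eq:phi}
\phi=f_0+\G_0+|\G_0-v|\ge\tfrac12\G_0+\tfrac14|v|\ge\frac r{100}\bigl(\norm{x-x^*}^2+v^2\bigr).
\end{equation}
At $x^*$, inequality~\eqref{eq:gup} gives $V_{(t,j)}<0=V_0$ for all $t,j$. Thus $f_0(x^*)=\G_0(x^*)=0$. So $(x^*,0)$ solves both the penalized and the constrained problem with value $0$, and $\phi$ is $(r/50)$-QG. The point $(x^*,\xi)$ is strictly feasible. Since $f+\G=f_0+\G_0\ge0$, the number $1$ is a multiplier, and stationarity in $v$ shows that it is the only one. Lastly, $\G_0\le7.1$ and $f_0\le\tau$, so $\phi\le16$.
\end{proof}

\begin{proof}[\underline{Proof of Proposition~\ref{prop:lead}}]
Say that a query $(x,v)$ \emph{touches} $Z_{\iota,s,z}$ if $\norm{y(x)/\rho_s-z}_\infty<1$. The answer depends only on $\sigma$ and the touched variables. Condition on the variables touched by the first $s-1$ queries. This fixes the next query $(x_s,v_s)$, and the other variables remain independent and uniform. Suppose that some label leads by $\beta_{s-1}$ at each earlier query.

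If $\norm{y(x_s)-y(x_{s'})}_\infty\le2\rho_s$ for some $s'<s$, then the leader at $x_{s'}$ leads at $x_s$ by $\beta_{s-1}-4M_0\rho_s\ge\beta_s$.

Otherwise, none of the variables $Z_{\iota,s,z}$ touched by $x_s$ has been touched before. They involve at most $2^{n_0}$ values of $z$, whose weights sum to one. So each $V_\iota(x_s)$ with $\iota\ne0$ contains its own untouched variable with coefficient at least $2^{-n_0}\delta_s$. For any two labels, the probability that their values differ by less than $\beta_s$ is then at most $2^{n_0+1}\beta_s/\delta_s$. Hence the probability that no label leads by $\beta_s$ is at most $1/(4N)$. Sum over $s$.
\end{proof}

\begin{proof}[\underline{Proof of Proposition~\ref{prop:digit}}]
Let $i\in I_t$. Call a coordinate of $y$ \emph{hidden} if it is $u_{i,j}$ with $j\notin D$, or $S_{i'}$ with $i'\ge i$, or $u_{i',j}$ with $i'>i$. Let $\hat y$ be the map $y$ with its hidden coordinates replaced by zero. The data given to the rule determine the map $\hat y$. We describe the rule under the two hypotheses; wherever the description does not apply, its output is arbitrary.

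By~\eqref{eq:light} and $S_i\le u_{i,j}$, every hidden coordinate is at most $\eta$ at $x$. By~\eqref{eq:eta}, the leader $\iota$ is the unique maximizer of $V_\iota(\hat y(x))$, so the rule can find it. Also, $p_\iota\circ y=p_\iota\circ\hat y$ near $x$, because the translates of $\varphi$ are constant on $[-1/3,1/3]$. Near $x$ we have $\chi_\iota=1$, and $\chi_{\iota'}=0$ for $\iota'\ne\iota$.

Since $P_t(x)\le\eta$, inequalities~\eqref{eq:glow} and~\eqref{eq:gup} give, at $x$,
\[
\max_jg_{t,j}>\Theta_t+\xi,\qquad g_{t',j}\le q^{2t}\bigl(q^2(1+3r)+6\eta\bigr)\le\Theta_t\quad(t'>t).
\]
So the leader does not belong to a later link, and $V_\iota(x)>\Theta_t(x)>q^{2T}$. By~\eqref{eq:G0} we have $\G_0(x)\ge\frac45q^{2T}$. The two claimed lower bounds follow from $|v|\le\xi$ and~\eqref{eq:phi}. Near the query, $\G_0=\omega+V_\iota$ and $\phi=f_0+2\G_0-v$.

If $\iota=0$, then Lemma~\ref{lem:chain}(c) gives $\phi=3\omega+2\Phi_t(\alpha)-v$ near the query. This involves only $P_0,\dots,P_{t-1}$, which are known.

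If $\iota=(t',j)$ with $t'\le t$, then near the query
\[
\phi=3\omega+2p_\iota-v+\max\Bigl\{2g_{t',j},\ \max_{i'\in I_{t'}}\bigl[2(g_{t',j}-e_{i',j})+\tau(1-c_{i'})\bigr]\Bigr\}.
\]
For $t'<t$ every entry is known. For $t'=t$ the rule reads $\sigma_i(j)$, which determines the entries with $i'\le i$. By~\eqref{eq:e}, $2e_{i,j}(x)\le92\eta<\tau/(a+1)$. So the entry with $i'=i$ strictly exceeds $2g_{t,j}$ and every entry with $i'>i$. In all cases the rule knows the active entries. It therefore knows the value, the selected entry and its gradient.
\end{proof}

\begin{proof}[\underline{Proof of Theorem~\ref{thm:lower}}]
Consider an algorithm with $N-1$ queries, and count its output as query $N$. By conditioning on its random bits we may assume it is deterministic. Extend it arbitrarily to all sequences of answers.

We compare the true run with a simulated one. Split the queries into $aT$ consecutive groups of $b$. Before group $i$, the simulator reads $\sigma_{<i}$ and sets $D=\emptyset$. It answers each query by the rule of Proposition~\ref{prop:digit}, and adds to $D$ the position read, if any.

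Before each query, $|D|\le b-1$. Given $Z$ and everything read so far, each digit $\sigma_i(j)$ with $j\notin D$ is therefore uniform, and the conditional mean of $u_{i,j}(x)$ is at most $1/Q$. By Markov's inequality, \eqref{eq:light} holds at all simulated queries with probability at least $1-NJ/(Q\eta)\ge3/4$.

With probability at least $1/2$, both this event and the event of Proposition~\ref{prop:lead} for the true run occur. Then the two runs coincide, by induction and Proposition~\ref{prop:digit}. In particular, $\phi$ and $\G$ are at least $\frac25q^{2T}$ at the output.

Take $a=\lfloor(k_f-1)/7\rfloor$, $b=\lfloor(k_\G-2)/315\rfloor$ and $r=(5\cdot10^5\mu/L_0)^{1/2}$. Let $T$ be the largest integer with $\frac25q^{2T}>16\vep/\Delta_0$. For small $c$ these choices are admissible, and $T=\Omega(r^{-1}\log(\Delta_0/\vep))$. Multiply $f$ and $\G$ by $\Delta_0/16$, and rescale the norm so that the QG modulus in Proposition~\ref{prop:class} becomes $\mu$. The smoothness constant becomes $L_0$, and the multiplier is unchanged. Since $N=abT$, the theorem follows.
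\end{proof}

\section{A polynomial bound for any number of terms}\label{sec:upper}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:main} hold, and suppose that $\norm{F'(x)}\le M$ on $X\cap\B(x^0,11\sqrt{\Delta_0/\mu})$. Put $\Lambda=\log(3+dM/\sqrt{\mu\vep})$. Given $d$, $L$, $\mu$, $M$, $\Delta_0$ and $\vep$, a randomized algorithm returns a point with $F(x)-F^*\le\vep$ almost surely. Its expected number of aggregated queries is
\[
O\Bigl(\bigl(d^2\Lambda^2+d^{11/4}\Lambda^{9/4}\sqrt\kappa\bigr)\log\frac{\Delta_0}\vep\Bigr).
\]
\end{thm}

\noindent\emph{All proofs for this section are in Subsection~\ref{sub:upperproofs}.}

\medskip
Let $\psi$ be the maximum of all cuts of $F$ obtained so far, including the cut at $x^0$. A \emph{level test} receives a compact convex set $K\subseteq X$, a level $l$ and a tolerance $\delta$. It queries points of $K$ and stops as soon as one of the following holds:
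\begin{center}
(A) a point it has queried satisfies $F\le l+4\delta$;\qquad (B) $\psi>l$ on $K$.
\end{center}
Algorithm~\ref{alg:outer} reduces minimization to level tests on small sets. It is a fixed-step form of the prox-level scheme of~\cite{lan,partI}.

\begin{algorithm}[ht]
\caption{Prox-level method with level tests and integer parameter $n\ge1$}\label{alg:outer}
\begin{algorithmic}[1]
\State $\hat x\gets x^0$, $\Delta\gets\Delta_0$
\While{$\Delta>\vep$}
\State $\bar y\gets\hat x$, $R\gets\sqrt{2\Delta/\mu}$, $X_R\gets X\cap\B(\bar y,R)$, $l_0\gets F(\bar y)-\Delta/2$
\While{$F(\hat x)>l_0+\Delta/4$ and $S:=\{y\in X_R:\psi(y)\le l_0\}\ne\emptyset$}
\State $z\gets$ the projection of $\bar y$ onto $S$
\State $K\gets(1-\frac1n)\hat x+\frac1n\bigl(X_R\cap\B(z,R/\sqrt n)\bigr)$
\State run a level test on $K$ with $l=(1-\frac1n)F(\hat x)+\frac1nl_0$ and $\delta=\Delta/(32n)$
\State if the outcome is (A), replace $\hat x$ by the point found
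\EndWhile
\State $\Delta\gets3\Delta/4$
\EndWhile
\State \textbf{return} $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:outer}
Algorithm~\ref{alg:outer} returns a point with gap at most $\vep$ after at most $(3n+1)\lceil\log_{4/3}(\Delta_0/\vep)\rceil$ level tests. All queries lie in $\B(x^0,11\sqrt{\Delta_0/\mu})$. In each test, $K$ has diameter at most $D=2R/n^{3/2}$, and
\begin{equation}\label{eq:D}
\frac{D^2}\delta=\frac{256}{\mu n^2},\qquad \frac D\delta\le\frac{91}{\sqrt{\mu\vep}} .
\end{equation}
\end{prop}

Algorithm~\ref{alg:test} is the new level test. Each \emph{round} runs the center-of-gravity method in the coordinates given by a list of subgradients. When a cut fails to remove the whole fiber above the centroid, the list grows. A long list shows that the cuts are far from having rank $d$. This can happen only if, at many queried points, some cut of some term is very inaccurate. Contracting the search set slightly toward such a point makes it disjoint from the piece on which that cut was taken.

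\begin{algorithm}[ht]
\caption{Shrinking level test for $(K,l,\delta)$ with integer parameter $p$}\label{alg:test}
\begin{algorithmic}[1]
\Statex Check (A) and (B) at the start and after every query. Throughout, $Y=\{y\in C:\psi(y)\le l+2\delta\}$ for the current $\psi$, and $Py=(\inner{F'(x_s)}{y})_{s\le i}\in\R^i$.
\Loop\Comment{one attempt}
\State $C\gets K$
\For{$4d$ rounds}
\State $i\gets0$
\While{$i<2p$}
\State let $z$ be the centroid of $P(Y)$, and query a point $y\in Y$ with $Py=z$
\If{the updated $Y$ contains a point $y'$ with $Py'=z$}
\State query $y'$, and set $i\gets i+1$, $y_i\gets y$, $y_i'\gets y'$
\State $H_i\gets\max\{F(y),F(y')\}-l$
\State $x_i\gets y$ if $F(y)-l\ge2H_i/3$, and $x_i\gets y'$ otherwise
\EndIf
\EndWhile
\State draw $i$ uniformly from $[2p]$
\State $C\gets C_i:=\theta_i(y_i+y_i')+(1-2\theta_i)C$, where $\theta_i=\delta/(8dH_i)$
\EndFor
\EndLoop
\end{algorithmic}
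\end{algorithm}

\begin{prop}\label{prop:test}
Let $K$ have diameter at most $D$, let all cuts have slope of norm at most $M$, and let $\Gamma\ge\max\{1,MD/\delta\}$. If
\begin{equation}\label{eq:cond}
2^p>(6p\Gamma)^d\qquad\text{and}\qquad\delta\ge70\,d\sqrt p\,LD^2,
\end{equation}
then Algorithm~\ref{alg:test} stops after $O(dp\log(p\Gamma))$ queries in expectation.
\end{prop}

We add three comments on Theorem~\ref{thm:upper}.

First, for a smooth $f$ and $m$ smooth constraints, the penalty $f+\gamma\sum_i[g_i]_+$ has $d=2m+1$. The factor $2^m$ in~\eqref{eq:known} becomes $\widetilde O(m^{11/4})$.

Second, the theorem bounds queries only. Unlike the methods of~\cite{partI,partII}, ours needs the problem parameters, computes exact centroids, and pays more than one logarithm of $1/\vep$.

Third, Theorems~\ref{thm:lower} and~\ref{thm:upper} place the best exponent of $d$ in a bound of this form between $2$ and $11/4$. We have not determined it for three or more terms.

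\subsection{Detailed proofs}\label{sub:upperproofs}

\begin{proof}[\underline{Proof of Proposition~\ref{prop:outer}}]
Suppose that $F(\bar y)-F^*\le\Delta$ at the start of an outer iteration. By QG, $X_R$ contains a minimizer.

Outcome (A) lowers $F(\hat x)$ by at least $\Delta/(4n)-4\delta=\Delta/(8n)$. It thus occurs at most $2n$ times in this iteration.

After outcome (B), convexity of $\psi$ and $\psi(\hat x)\le F(\hat x)$ show that the new set $S$ misses $\B(z,R/\sqrt n)$. The sets $S$ decrease, so the next projection $z'$, if it exists, satisfies
\[
\norm{z'-\bar y}^2\ge\norm{z-\bar y}^2+\norm{z'-z}^2\ge\norm{z-\bar y}^2+R^2/n .
\]
Thus (B) occurs at most $n+1$ times.

When the inner loop ends, either $F(\hat x)\le F(\bar y)-\Delta/4$, or $S=\emptyset$ and then $F^*>l_0$. In both cases $F(\hat x)-F^*\le3\Delta/4$. All queries of the iteration lie in $X_R$, and the radii sum to at most $\sqrt{2\Delta_0/\mu}/(1-\sqrt{3/4})<11\sqrt{\Delta_0/\mu}$. Substitution gives~\eqref{eq:D}.
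\end{proof}

This proof also yields the known bounds~\eqref{eq:known} in our exact setting, by the pigeonhole arguments of~\cite{partI,partII}. Take $n=\lceil6\sqrt\kappa\rceil$, so that $LD^2/2\le4\delta$, and let the test query any point of $K$ with $\psi\le l$. Outcome (A) holds once a tuple of pieces repeats, which happens within $k_1\cdots k_m+1$ queries. With the separated oracle, let $\psi$ be the sum of the models of the terms. Then (A) holds once a query meets no new piece, which happens within $d+1$ queries.

Proposition~\ref{prop:test} rests on three lemmas, all under its hypotheses.

\begin{lem}\label{lem:split}
There is a subspace $W$ of dimension at most $d$ with the following property. For each $x\in K$ and $j\in[m]$ there is an affine function $e_{j,x}$ such that
\begin{enumerate}
\item[(a)] the slope of $\ell_{f_j}(\cdot;x)+e_{j,x}$ lies in $W$;
\item[(b)] $e_{j,x}\ge0$ on $K$;
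\item[(c)] $e_{j,x}(y)\le L_jD^2$ if $y\in K$ shares a piece of $f_j$ with $x$.
\end{enumerate}
\end{lem}

\begin{proof}
For each piece of $f_j$ that meets $K$, choose a point $z_{j,h}$ in the intersection. Let $W$ be spanned by all the vectors $f_j'(z_{j,h})$. On $K$ we have
\[
\ell_{f_j}(\cdot;x)\le f_j\le\max_h\ell_{f_j}(\cdot;z_{j,h})+L_jD^2/2 .
\]
By the minimax theorem, some convex combination $\bar\ell$ of the cuts $\ell_{f_j}(\cdot;z_{j,h})$ makes
$e_{j,x}:=\bar\ell+L_jD^2/2-\ell_{f_j}(\cdot;x)$ nonnegative on $K$. This gives (a) and (b). Part (c) follows from $\bar\ell\le f_j$ and the PWS inequality.
\end{proof}

While the test is running we have $H_i>4\delta$. So $2\theta_i<1$, and $C_i\subseteq C$. For the points recorded in a round, define
\[
A_{si}=\inner{F'(x_s)}{y_i-y_i'}/H_i .
\]

\begin{lem}\label{lem:round}
The matrix $A$ is triangular, with $|A_{ii}|\ge1/3$ and $|A_{si}|\le\Gamma$. Each round is well defined and makes $O(p\log(p\Gamma))$ queries.
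\end{lem}

\begin{proof}
For $s<i$ we have $A_{si}=0$, because $y_i$ and $y_i'$ were chosen in the same fiber. Clearly $|A_{si}|\le MD/\delta\le\Gamma$. If $x_i=y_i$, then $\ell_F(y_i';y_i)\le l+2\delta$ and $F(y_i)>l+4\delta$ give
\[
\inner{F'(y_i)}{y_i-y_i'}\ge(F(y_i)-l)/2\ge H_i/3 .
\]
Otherwise $\inner{F'(y_i')}{y_i'-y_i}\ge F(y_i')-F(y_i)\ge H_i/3$. In particular, $P(C)$ always has nonempty interior in $\R^i$.

At any moment before the test stops, some point of $K$ satisfies $\psi\le l$ for the current $\psi$. Apply to it the contractions made so far in this attempt. Since $\psi$ is convex and $\psi\le F$, each raises the bound on $\psi$ by at most $2\theta_iH_i=\delta/(4d)$. We obtain $u\in C$ with $\psi(u)\le l+\delta$. As $\psi$ is $M$-Lipschitz, $u+(C-u)/\Gamma\subseteq Y$. Hence the centroid exists, and
\[
\varrho:=\frac{\vol_iP(Y)}{\vol_iP(C)}\ge\Gamma^{-2p},
\]
where $\varrho=1$ for $i=0$.

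If a pass through the inner loop records nothing, then $z$ lies outside the new convex set $P(Y)$. By Gr\"unbaum's inequality, $\varrho$ is multiplied by at most $1-1/e$.

If a pass extends $P$ to $P^+$ with $i+1$ coordinates, let $h$ be the greatest length of a fiber of $P^+(C)$ over $P(C)$. Then $\vol_{i+1}P^+(Y)\le h\vol_iP(Y)$. Fiber length is a concave function on $P(C)$, so comparison with a cone gives $\vol_{i+1}P^+(C)\ge h\vol_iP(C)/(i+1)$. Thus $\varrho$ is multiplied by at most $i+1$.

After $t$ passes of the first kind we therefore have $(1-1/e)^t(2p)!\ge\Gamma^{-2p}$. This gives $t=O(p\log(p\Gamma))$. There are at most $2p$ passes of the second kind.
\end{proof}

Call $i\in[2p]$ \emph{useful} if some piece of some $f_j$ meets $C$ but not $C_i$.

\begin{lem}\label{lem:useful}
In every completed round, more than half of the indices are useful.
\end{lem}

\begin{proof}
Suppose that $i$ is not useful, and fix $s$ and $j$. A piece of $f_j$ containing $x_s$ meets $C$, so it contains some $u\in C_i$. By Lemma~\ref{lem:split}(b) and (c),
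\[
\theta_i\bigl(e_{j,x_s}(y_i)+e_{j,x_s}(y_i')\bigr)\le e_{j,x_s}(u)\le L_jD^2 .
\]
Put $E_{si}=\sum_j\bigl(e_{j,x_s}(y_i)-e_{j,x_s}(y_i')\bigr)/H_i$. Since the values $e_{j,x_s}$ are nonnegative, for such $i$ and all $s$ we get
\[
|E_{si}|\le\frac{8dLD^2}\delta\le\frac1{6\sqrt{2p}} .
\]
By Lemma~\ref{lem:split}(a), the matrix $A+E$ has rank at most $d$.

Suppose that $p$ indices are not useful, and restrict $A$ and $E$ to those rows and columns. Then $\norm E_{\rm F}^2\le p/72$. Condition~\eqref{eq:cond} forces $p\ge2d$. So the $p-d$ smallest singular values of $A$ have mean square at most $1/36$, and their product is at most $6^{d-p}$. The remaining $d$ are each at most $p\Gamma$. By Lemma~\ref{lem:round},
\[
3^{-p}\le|\det A|\le(p\Gamma)^d\,6^{d-p}.
\]
This says that $2^p\le(6p\Gamma)^d$, contrary to~\eqref{eq:cond}.
\end{proof}

\begin{proof}[\underline{Proof of Proposition~\ref{prop:test}}]
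Within an attempt the sets $C$ decrease and there are $d$ pieces in total. So a useful index is drawn at most $d$ times. By Lemma~\ref{lem:useful}, each completed round draws one with conditional probability at least $1/2$. The expected number of completed rounds in an attempt is thus at most $2d$, whatever happened before it. By Markov's inequality, all $4d$ rounds are completed with probability at most $1/2$. Hence the expected number of attempts is at most $2$, and Lemma~\ref{lem:round} gives the bound.
\end{proof}

\begin{proof}[\underline{Proof of Theorem~\ref{thm:upper}}]
Put $\Gamma=1+91M/\sqrt{\mu\vep}$, and let $p$ be the least positive integer with $2^p>(6p\Gamma)^d$. Then $p=O(d\Lambda)$. Run Algorithm~\ref{alg:outer} with Algorithm~\ref{alg:test} as the test, and with
\[
n=1+\bigl\lfloor134\,d^{1/2}p^{1/4}\sqrt\kappa\bigr\rfloor=O\bigl(1+d^{3/4}\Lambda^{1/4}\sqrt\kappa\bigr).
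\]
Since $134^2\ge70\cdot256$, the relations~\eqref{eq:D} give the hypotheses of Proposition~\ref{prop:test}. Each test therefore costs $O(d^2\Lambda^2)$ queries in conditional expectation. Proposition~\ref{prop:outer} bounds the number of tests and shows that the output has gap at most $\vep$.
\end{proof}

\end{document}
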